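\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\Mfix}{M_{\mathrm{fix}}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Approximation of Markov Kernels by Cancelling Blocks:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mont\'ufar (2015) asserts that $2^{k-1}(2^{n-1}-1)$ hidden units make a shallow stochastic sigmoid network with $k\geq1$ inputs and $n\geq2$ outputs a universal approximator of Markov kernels. We show that the assertion is false for $k=1$ and every $n\geq2$, and also for $k=n=2$. We give a short proof of it for all $k\geq8$, which needs no tuning of the output layer and yields the optimal order $2^{k+n}/k$. The proof extends to all but four pairs $(k,n)$ with $k\geq5$.
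\end{abstract}

\section{Introduction}

Networks with one hidden layer approximate very general deterministic functions \citep{Cybenko,Hornik}. When the units are stochastic, a network assigns a distribution of outputs to each input, and the natural targets are Markov kernels. How many hidden units are needed to approximate every kernel from $k$ bits to $n$ bits? The main theorem of \citet{Montufar} states that the smallest such number, $M(k,n)$, satisfies
\begin{equation}\label{eq:claim}
M(k,n)\leq 2^{k-1}(2^{n-1}-1)
\end{equation}
for all $k\geq1$ and $n\geq2$.

In this generality the statement cannot be proved, because it is false. For $(k,n)=(1,2)$ it allows a single hidden unit. Suppose that this unit fires with probability $a(y)$ on input $y$, and that its firing changes the firing probabilities of the two outputs by $d_1$ and $d_2$. The covariance of the outputs is then $a(y)(1-a(y))\,d_1d_2$, which cannot be positive for one input and negative for the other. So the kernel whose rows are uniform on $\{00,11\}$ and on $\{01,10\}$ is not approximated. The original argument tunes the output weights of a block of hidden units to one target distribution. The gap is that each block has to serve two inputs, and the output bias has to serve all of them.

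We prove \eqref{eq:claim} for all $k\geq8$ without any such tuning. The output weights are written down once, the firing probabilities of the hidden units have a closed form, and the bound obtained is smaller than \eqref{eq:claim} by a factor of order $k$. We also settle most cases with $5\leq k\leq7$, and refute \eqref{eq:claim} for $k=1$ and for $(k,n)=(2,2)$. We do not decide the other cases with $2\leq k\leq4$, nor the pairs $(5,2)$, $(5,3)$, $(6,2)$, $(7,2)$.

The closest earlier work is that of \citet{Montufar}, from which we keep the division of the hidden layer into blocks and the geometric output weights that select the last active unit of a block. \citet{Merkh} revisit that analysis and state the weaker bound $2^k(2^{n-1}-1)$. Our formula for the firing probabilities is the probability sharing of \citet{Sutskever}. \citet{CRBM} use stars in the cube to treat several inputs at once in conditional restricted Boltzmann machines, and \citet{Wenzel} obtain a bound of order $2^k/k$ for deterministic threshold networks. The partition of the cube into spheres by the code of \citet{Hamming} is a classical tool of circuit synthesis \citep{Lupanov}. What we add is one unit per block that cancels the others when they all fire. It is akin to the pairs of parallel threshold units with which \citet{Baum} isolates the points on a hyperplane.

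Section~\ref{sec:settings} fixes the notation and Section~\ref{sec:results} states the results. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower}, which is independent of it, proves the lower bounds. Section~\ref{sec:conclusions} concludes.

\section{Settings}\label{sec:settings}

\subsection{Markov Kernels and Stochastic Networks}

Let $\Delta_{k,n}$ be the polytope of Markov kernels $P(x|y)$ with inputs $y\in\{0,1\}^k$ and outputs $x\in\{0,1\}^n$. We write $|y|$ for the number of ones in $y$, $d$ for the Hamming distance, $\one$ for the all-ones vector, and $\sigma(t)=1/(1+e^{-t})$. On the cube, the distance $d(y,c)$ to a fixed vertex $c$ is an affine function of $y$.

\begin{definition}
The set $\F_{k,m}\subseteq\Delta_{k,m}$ consists of the kernels in which, given $y$, the $m$ units are independent and the $j$-th one fires (takes the value $1$) with probability $\sigma(h_j(y))$, for some affine functions $h_1,\ldots,h_m$. The set $\F_{k,m,n}=\F_{m,n}\circ\F_{k,m}$ consists of the kernels
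\[
(R\circ Q)(x|y)=\sum_{z\in\{0,1\}^m}Q(z|y)R(x|z),\qquad Q\in\F_{k,m},\ R\in\F_{m,n}.
\]
\end{definition}

A bar denotes Euclidean closure. A kernel in $\overline{\F_{k,m}}$ consists of $m$ independent units, each chosen freely from $\overline{\F_{k,1}}$. Since composition is continuous and the polytopes are compact,
\begin{equation}\label{eq:closure}
\overline{\F_{k,m,n}}=\overline{\F_{m,n}}\circ\overline{\F_{k,m}}.
\end{equation}

\subsection{Universal Approximation}

\begin{definition}
Let $M(k,n)$ be the least $m$ with $\overline{\F_{k,m,n}}=\Delta_{k,n}$. Let $\Mfix(k,n)$ be the least $m$ for which a single $R\in\overline{\F_{m,n}}$ satisfies $R\circ\overline{\F_{k,m}}=\Delta_{k,n}$.
\end{definition}

By \eqref{eq:closure} we have $M\leq\Mfix$. Both properties persist for larger $m$, since surplus units can be given zero outgoing weights.

\section{Results}\label{sec:results}

\subsection{A Fixed Output Layer}

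\begin{theorem}\label{thm:fixed}
Let $k,n\geq1$.
\begin{itemize}
\item[(a)] $\Mfix(k,n)\leq2^{k-1}(2^n-1)$.
\item[(b)] $\Mfix(k,n)\leq2^{k+n}/r$ for every power of two $r\leq k$.
\end{itemize}
\end{theorem}

Part (a) is the fixed-weights theorem of \citet{Montufar}. Part (b) with $r=8$ gives the first case of the next statement.

\begin{theorem}\label{thm:main}
We have $M(k,n)\leq\Mfix(k,n)\leq2^{k-1}(2^{n-1}-1)$ whenever $k\geq8$ and $n\geq2$. The same holds for $k\geq6$ and $n\geq3$, and for $k\geq5$ and $n\geq4$.
\end{theorem}

\subsection{A Tunable Output Layer}

Some restriction on $(k,n)$ is unavoidable, even when all weights are free.

\begin{theorem}\label{thm:lower}
Let $k\geq1$ and $n\geq2$.
\begin{itemize}
\item[(a)] $M(1,n)\geq2^{n-1}$.
\item[(b)] $M(k,2)\geq3$.
\item[(c)] $M(k,n)\geq2^k(2^{n-1}-1)/(k+1)$.
\end{itemize}
\end{theorem}

Parts (a) and (b) refute \eqref{eq:claim} at $(1,n)$ and at $(2,2)$. Part (b) and Theorem~\ref{thm:fixed}(a) give $M(1,2)=3$, so the weaker bound $2^k(2^{n-1}-1)$ fails at $(1,2)$ as well. That bound does hold for $k\geq4$ and $n\geq2$, by Theorem~\ref{thm:fixed}(b) with $r=4$. Taking instead the largest admissible $r$ and using part (c), we find
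\begin{equation}\label{eq:order}
\frac14\cdot\frac{2^{k+n}}{k+1}\leq M(k,n)\leq\Mfix(k,n)\leq2\cdot\frac{2^{k+n}}{k+1}
\qquad(k\geq1,\ n\geq2).
\end{equation}

\subsection{Outline of the Proof}

The upper bounds rest on three observations.
\begin{itemize}
\item If a hyperplane meets the input cube in affinely independent vertices, a block of units can fire with arbitrary probabilities at those vertices, while being all on or all off at every other vertex.
\item If the outgoing weights of the block sum to zero, it has no effect when it is all on or all off. A block of $2^n$ units with this property can produce any output distribution.
\item When $k$ is a power of two, $2^k/k$ such hyperplanes cover the cube.
\end{itemize}

\section{The Number of Hidden Units That Suffices}\label{sec:upper}

\subsection{The First Layer}

A \emph{section} is an affinely independent set of the form $S=\{y\in\{0,1\}^k:\ell(y)=0\}$, where $\ell$ is an affine function.

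\begin{lemma}\label{lem:unit}
Let $S$ be a section defined by $\ell$, and let $a\colon S\to[0,1]$. Then $\overline{\F_{k,1}}$ contains the unit that fires with probability $a(y)$ on $S$, always where $\ell>0$, and never where $\ell<0$.
\end{lemma}

\begin{proof}
As $\overline{\F_{k,1}}$ is closed, we may assume $0<a<1$. By affine independence there is an affine function $h$ that equals $\sigma^{-1}(a)$ on $S$. Let $t\to\infty$ in $\sigma(h+t\ell)$.
\end{proof}

\subsection{The Second Layer}

\begin{proposition}\label{prop:blocks}
If $g$ sections cover $\{0,1\}^k$, then $\Mfix(k,n)\leq g\,2^n$. If their defining functions are all nonpositive on the cube, then $\Mfix(k,n)\leq g\,(2^n-1)$.
\end{proposition}

\begin{proof}
List the output strings as $x^0,\ldots,x^N$, where $N=2^n-1$, and put $w_j=2^j(2x^j-\one)\in\R^n$. Take $w_0$ as the output bias, and give each section a block of $2^n$ hidden units with outgoing weight vectors
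\[
w_1,\ \ldots,\ w_N,\ -(w_1+\cdots+w_N).
\]
All output pre-activations are odd integers. Scaling these weights and the bias by $t\to\infty$ therefore gives a kernel $R\in\overline{\F_{m,n}}$ in which an output fires exactly when its pre-activation is positive. A block that is all on or all off contributes zero.

Let $P\in\Delta_{k,n}$. For each input $y$, put $s_j=P(x^0|y)+\cdots+P(x^j|y)$ and choose $a_j(y)\in[0,1]$ with
\[
s_{j-1}=(1-a_j(y))\,s_j,\qquad j=1,\ldots,N.
\]
Assign $y$ to one section that contains it. At $y$, prescribe the firing probabilities $a_1(y),\ldots,a_N(y),0$ for the block of that section, and $0,\ldots,0$ for the block of any other section containing $y$. Lemma~\ref{lem:unit} realizes all these prescriptions by a kernel $Q\in\overline{\F_{k,m}}$ in which each block is all on or all off outside its section.

On input $y$, then, only the assigned block contributes, and the pre-activation is $w_0+\sum_{j=1}^Nz_jw_j$, where the $z_j$ are independent bits with means $a_j(y)$. Let $J$ be the largest $j$ with $z_j=1$, or $0$ if there is none. Since $2^J>\sum_{0\leq j<J}2^j$, the pre-activation has the signs of $w_J$, and the output is $x^J$. Moreover, as $s_N=1$,
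\[
\Pr(J\leq j)=\prod_{i>j}(1-a_i(y))=s_j .
\]
Hence $R\circ Q=P$. If the defining functions are nonpositive, the last unit of each block never fires and can be deleted.
\end{proof}

\subsection{The Covers}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We exhibit covers to which Proposition~\ref{prop:blocks} applies.

(a) Write $y=(y_1,v)$. The nonpositive functions $-d(v,v')$, for $v'\in\{0,1\}^{k-1}$, define $2^{k-1}$ two-point sections that cover the cube.

(b) Let $r=2^s$ and write $y=(u,v)$ with $u\in\{0,1\}^r$. Index the coordinates of $u$ by the vectors $i\in\mathbb F_2^s$, and put $\phi(u)=\sum_iu_i\,i\in\mathbb F_2^s$. This linear map is onto, so its kernel $C$ has $2^r/r$ elements. Every $u$ is at distance exactly one from an element of $C$: flip the coordinate with index $\phi(u)$. Thus the $2^k/r$ sets
\[
\{(u,v):d(u,c)+2d(v,v')=1\},\qquad c\in C,\ v'\in\{0,1\}^{k-r},
\]
cover the cube. Each consists of $r$ neighbors of the vertex $(c,v')$, so it is affinely independent, and hence a section.
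\end{proof}

The following lemma is needed only for the cases $5\leq k\leq7$ of Theorem~\ref{thm:main}. Note that affinely independent vertices cut out by several affine equations form a section, since a generic linear combination of the equations has the same solutions in the cube. By the \emph{sphere} around $c$ we mean the section $\{y:d(y,c)=1\}$.

\begin{lemma}\label{lem:small}
The cube $\{0,1\}^k$ is covered by $7\cdot2^{k-5}$ sections if $k\geq5$, and by $12\cdot2^{k-6}$ sections if $k\geq6$.
\end{lemma}

\begin{proof}
Further coordinates can be fixed by further equations, so it is enough to treat $k=5$ and $k=6$.

For $k=5$ write $y=(u,t)$ with $u\in\{0,1\}^4$. The four spheres around the points $(0000,t)$ and $(1111,t)$ cover all $y$ with $|u|\neq2$. If $|u|=2$, the cyclic sequence $u_1,u_2,u_3$ is not constant, so it has both a repetition and a descent. The remaining points are therefore covered by the three sets
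\[
\{(u,t):|u|=2,\ u_i-u_j=t\},\qquad(i,j)=(1,2),(2,3),(3,1).
\]
The first consists of the linearly independent points $(1100,0)$, $(0011,0)$, $(1010,1)$, $(1001,1)$. The other two arise from it by permuting coordinates.

For $k=6$ write $y=(u,v)$ with $u,v\in\{0,1\}^3$. If $d(u,v)=1$, then $y$ is adjacent to $(u,u)$ and to $(v,v)$, so it lies on one of the four spheres around $(c,c)$ with $|c|$ even. Complementing $v$ gives four spheres that cover the points with $d(u,v)=2$. The equations $v-u=(1-|u|)\one$ define the section
\[
\{(000,111),\ (100,100),\ (010,010),\ (001,001)\}.
\]
Together with its three images under complementing $u$, $v$, or both, it covers the sixteen points with $d(u,v)\in\{0,3\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\geq8$ and $n\geq2$, Theorem~\ref{thm:fixed}(b) with $r=8$ gives
\[
\Mfix(k,n)\leq2^{k-1}\,2^{n-2}\leq2^{k-1}(2^{n-1}-1).
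\]
Lemma~\ref{lem:small} and Proposition~\ref{prop:blocks} give the bound $2^{k-1}(2^{n-1}-2^{n-3})$ for $k\geq6$ and the bound $2^{k-1}(2^{n-1}-2^{n-4})$ for $k\geq5$. These suffice when $n\geq3$ and $n\geq4$, respectively.
\end{proof}

\section{The Number of Hidden Units That Is Necessary}\label{sec:lower}

Distributions supported on strings of one parity are a standard obstruction for mixtures of product distributions; see \citet{Morton}. Here they force the output layer to be deterministic.

\begin{lemma}\label{lem:parity}
Let $P=R\circ Q$ with $Q\in\overline{\F_{k,m}}$ and $R\in\overline{\F_{m,n}}$, and suppose that each row of $P$ is supported on strings of a single parity. Then the support $A_y$ of $Q(\cdot|y)$ is a face of $\{0,1\}^m$, and there is a map $f\colon\{0,1\}^m\to\{0,1\}^n$ such that $R(\cdot|z)$ is the point mass at $f(z)$ for all $z\in\bigcup_yA_y$. In particular, $P(\cdot|y)$ is the image of $Q(\cdot|y)$ under $f$.
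\end{lemma}

\begin{proof}
The rows of $Q$ and $R$ are product distributions, so their supports are faces. For $z\in A_y$, the support of $R(\cdot|z)$ lies in that of $P(\cdot|y)$. A face on which the parity is constant is a single vertex.
\end{proof}

We also use the fact that finitely many smooth images of $\R^D$ cannot cover a polytope of dimension greater than $D$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\overline{\F_{k,m,n}}=\Delta_{k,n}$. By \eqref{eq:closure}, Lemma~\ref{lem:parity} applies to each of the targets below.

(a) Let $k=1$. Take any distribution $p$ on the even strings as $P(\cdot|0)$, and a distribution on the odd strings as $P(\cdot|1)$. Then $A_0$ is disjoint from $A_1$, so it is a proper face, and some hidden unit is constant on input $0$. There are finitely many choices of this unit, of its value, and of $f$. For each choice, $p$ is a polynomial function of the other $m-1$ firing probabilities. Since $p$ ranges over a simplex of dimension $2^{n-1}-1$, we get $m\geq2^{n-1}$.

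(b) It is enough to exclude $m=2$. Let $P(\cdot|y)$ be uniform on $\{00,11\}$ for one input $y$, and let $P(\cdot|y')$ be uniform on $\{01,10\}$ for every other input $y'$. The faces $A_y$ and $A_{y'}$ of the square are disjoint and have at least two points each. They are therefore opposite edges, along which the same hidden unit varies. Along each edge, multiply the changes in the firing probabilities of the two outputs. For $R$, this product is $1$ on $A_y$ and $-1$ on $A_{y'}$. For a kernel in $\F_{2,2}$, its sign is the same on both edges, namely the sign of the product of the two weights leaving that unit. This contradicts $R\in\overline{\F_{2,2}}$.

(c) Consider a limit of units $\sigma(h_t)$, and let $T$ be the set of inputs at which the limit lies strictly between $0$ and $1$. On $T$ the functions $h_t$ converge. Their limit is the restriction of an affine function, since such restrictions form a linear subspace of $\R^T$. There are finitely many choices of $T$ and of the values $0$ and $1$ outside it. Hence $\overline{\F_{k,m}}$ lies in finitely many smooth images of $\R^{(k+1)m}$. As there are finitely many maps $f$, so does the polytope of kernels with all rows supported on even strings. Its dimension is $2^k(2^{n-1}-1)$.
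\end{proof}

\section{Conclusions}\label{sec:conclusions}

With one cancelling unit, a block of hidden units can serve any section of the input cube instead of a single edge. This replaces the tuning of the output layer in the original argument. It proves \eqref{eq:claim} for all $k\geq8$, and by \eqref{eq:order} the construction is within a factor of eight of the optimum for all $k\geq1$ and $n\geq2$. In particular, tuning the output layer saves at most a constant factor in the number of hidden units.

The bound \eqref{eq:claim} is false for $k=1$ and for $(k,n)=(2,2)$. We leave it open for the other pairs with $2\leq k\leq4$ and for $(5,2)$, $(5,3)$, $(6,2)$, $(7,2)$. In the open cases with $k\geq4$, Theorem~\ref{thm:fixed}(b) gives $2^{k-1}2^{n-1}$, which exceeds \eqref{eq:claim} by $2^{k-1}$. It would also be interesting to determine $M(1,n)$, which lies between $2^{n-1}$ and $2^n-1$.

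\begin{thebibliography}{99}

\bibitem[Baum(1988)]{Baum}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4:193--215, 1988.

\bibitem[Cybenko(1989)]{Cybenko}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem[Hamming(1950)]{Hamming}
R.~W. Hamming. Error detecting and error correcting codes. \emph{Bell System Technical Journal}, 29:147--160, 1950.

\bibitem[Hornik et~al.(1989)]{Hornik}
K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

\bibitem[Lupanov(1958)]{Lupanov}
O.~B. Lupanov. On the synthesis of contact circuits (in Russian). \emph{Doklady Akademii Nauk SSSR}, 119:23--26, 1958.

\bibitem[Merkh and Mont\'ufar(2019)]{Merkh}
T.~Merkh and G.~Mont\'ufar. Stochastic feedforward neural networks: Universal approximation. arXiv:1910.09763, 2019.

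\bibitem[Mont\'ufar(2015)]{Montufar}
G.~Mont\'ufar. Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211, 2015.

\bibitem[Mont\'ufar et~al.(2015)]{CRBM}
G.~Mont\'ufar, N.~Ay, and K.~Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. \emph{Journal of Machine Learning Research}, 16:2405--2436, 2015. arXiv:1402.3346.

\bibitem[Mont\'ufar and Morton(2015)]{Morton}
G.~Mont\'ufar and J.~Morton. When does a mixture of products contain a product of mixtures? \emph{SIAM Journal on Discrete Mathematics}, 29:321--347, 2015. arXiv:1206.0387.

\bibitem[Sutskever and Hinton(2008)]{Sutskever}
I.~Sutskever and G.~E. Hinton. Deep, narrow sigmoid belief networks are universal approximators. \emph{Neural Computation}, 20:2629--2636, 2008.

\bibitem[Wenzel et~al.(2000)]{Wenzel}
W.~Wenzel, N.~Ay, and F.~Pasemann. Hyperplane arrangements separating arbitrary vertex classes in $n$-cubes. \emph{Advances in Applied Mathematics}, 25:284--306, 2000.

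\end{thebibliography}

\end{document}
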